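# How Far Can Flat Directions Be Amplified? Exact Thresholds for LITE under Rotating Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** LITE accelerates a momentum method by multiplying its learning rate along flat directions by $\chi$ and raising the Hessian damping there from $\beta_1$ to $\beta_2$. Its existing analysis needs the flat subspace to move slowly. We determine how large $\chi$ may be without that assumption. With momentum decay $\alpha$, the LITE flow converges on every loss, however the subspace moves, when $\chi$ is below
$$\chi_\star=\big(\sqrt{1+\alpha\beta_1}+\sqrt{\alpha\beta_1}\big)^2\big(\sqrt{1+\alpha\beta_2}+\sqrt{\alpha\beta_2}\big)^2 .$$
Above $\chi_\star$ it can diverge exponentially on a strongly convex loss in the plane, even with exact Hessian projections. We also compute the exact threshold when the sharp curvatures are at least $\ell$ and the flat curvatures are near zero. At learning rate $\eta$, it is infinite if and only if $\eta\ell\beta_1^2\ge1$, and when $\beta_1=0$ no spectral gap improves on $\chi_\star$. For the discrete algorithm on $L$-smooth losses, crossing $\chi_\star$ lowers the largest safe learning rate from order $\alpha/L$ to order $\alpha^2/L$. Splitting the amplification between the input and the output of the momentum buffer removes the threshold.

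## 1 Introduction

The loss of a neural network has a few sharp directions and many flat ones. The sharp directions limit the learning rate, while most progress is made along the flat ones [2, 5]. This suggests treating the two subspaces differently.

The LITE strategy of Zhu et al. [1] keeps the base optimizer on the sharp subspace. On the flat subspace it amplifies the learning rate by $\chi$ and increases the Hessian damping. It improves both Muon and SOAP in language model pre-training, and its convergence bound improves as $\chi\beta_2$ grows. Two issues are left open by that analysis.

1. **The subspaces must be almost frozen.** The theorems of [1] bound the derivatives of the sharp projection and of the preconditioner by a small constant that depends on $\chi$. In language models trained with large steps, however, leading Hessian eigenvectors can turn by tens of degrees per iteration [4].
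2. **Both subspaces share one momentum buffer.** A gradient stored while its direction was sharp may be read out after that direction has become flat. It is then amplified by $\chi$, which can add energy to the system. The effect is absent on a quadratic with its own fixed eigenspaces.

These observations lead to two questions.

- For which $(\chi,\beta_1,\beta_2)$ does LITE keep the global convergence of its base optimizer when the subspaces rotate freely?
- How much more amplification does a gap between sharp and flat curvature allow?

**This paper contributes** the following.

- We find the **exact amplification threshold** $\chi_\star$ in closed form (Theorem 1). The same formula decides when the Riemannian correction term dropped in [1] is unnecessary for convergence (Corollary 1).
- We find the **exact threshold under a spectral gap** (Theorem 2). Beyond it, LITE can climb forever while the Hessian spectrum along its path stays equal to $\{L,\ell,0,0\}$. The threshold disappears precisely when $\eta\ell\beta_1^2\ge1$, and we then prove a rate with no assumption on rotation (Theorem 3).
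- We show that $\chi_\star$ marks a **jump in the safe learning rate** of the discrete algorithm (Theorem 4). We give a **balanced variant** that uses no extra state and has no such jump (Theorem 5).

## 2 Related Work

**Flat directions and river valleys.** Larger steps along flat directions were proposed in [6] and combined with Hessian damping in [1]. The river-valley analyses [1, 2, 3] all assume slowly turning eigenspaces. To our knowledge, [1, Theorems 1 and 2] are the only published convergence results for LITE beyond quadratics. They are local, and they are consistent with our counterexamples, which violate their slow-rotation assumption.

**Energies and cycles of momentum methods.** Hessian damping and its energy functions go back to Alvarez et al. [7]; see also [8, 9]. An interval of admissible energy weights, like that in our Lemma 1, appears in this line of work. Our discrete energy follows the heavy-ball argument of [10]. Momentum methods can cycle on strongly convex functions [11]. Rotating cycles were used in [12], and exact thresholds for heavy-ball discretizations appear in [13]. Those failures come from the finite step, whereas ours already occurs in the flow. The counterexamples for Adam in [14] use online or stochastic gradients, whereas ours use one fixed loss.

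**Control and rotor dynamics.** Our sufficient conditions are dissipativity arguments [15], related to common Lyapunov functions for switched systems [16]. The instability in Lemma 2 is the classical one of a rotating shaft with unequal stiffnesses [17]. The idea behind Section 5, applying the same scheduling matrix at the input and the output, comes from passivity-based control [19, 20]; a heavy-ball flow with a variable metric and a metric-free energy appears in [21]. What is new here is the thresholds and the proof that actual losses, with their own Hessian projections, attain them.

## 3 Preliminary

**Notations.** Norms are Euclidean. The loss $f:\mathbb R^p\to\mathbb R$ is always $C^1$ and bounded below, and $\Delta_f=f(w_0)-\inf f$. The matrix $P$ is an orthogonal projection onto the directions treated as sharp, and $Q=I-P$. The hyper-parameters satisfy $\alpha,\eta>0$, $\beta_2\ge\beta_1\ge0$ and $\chi\ge1$. We write
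$$b_i=\alpha\beta_i,\qquad \rho(b)=\big(\sqrt{1+b}+\sqrt b\big)^2,\qquad \chi_\star=\rho(b_1)\rho(b_2).$$

**The LITE dynamics.** With the identity preconditioner and a constant learning rate, the flow of [1] is
$$
\begin{aligned}
\dot w_t&=-\eta P_t\big(m_t+\beta_1\nabla f(w_t)\big)-\chi\eta Q_t\big(m_t+\beta_2\nabla f(w_t)\big),\\
\dot m_t&=-\alpha m_t+\nabla f(w_t).
\end{aligned}\tag{1}
$$
For $\alpha\le1$, the corresponding algorithm is
$$
\begin{aligned}
m_k&=(1-\alpha)m_{k-1}+\nabla f(w_k),\\
w_{k+1}&=w_k-\eta P_k\big(m_k+\beta_1\nabla f(w_k)\big)-\chi\eta Q_k\big(m_k+\beta_2\nabla f(w_k)\big).
\end{aligned}\tag{2}
$$

A *trajectory* is a locally absolutely continuous solution of (1) on $[0,\infty)$ for some measurable path $P_t$. This covers exact, delayed and noisy estimates of the sharp subspace. A trajectory *settles* if
$$\int_0^\infty\big(\|m_t\|^2+\|\dot w_t\|^2\big)\,dt<\infty .$$

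This is our notion of convergence. By (1), it implies $\int_0^\infty\|\nabla f(w_t)\|^2dt<\infty$ when $\beta_1>0$. The same holds when $\nabla f$ is Lipschitz, because $e_t=\nabla f(w_t)-\alpha m_t$ solves $\dot e_t=-\alpha e_t+\frac{d}{dt}\nabla f(w_t)$ with a square-integrable input.

## 4 Exact Amplification Thresholds

### 4.1 Arbitrary Landscapes

**Theorem 1.**

1. *If $\chi<\chi_\star$, every trajectory on every loss settles. Moreover, if $m_0=0$ and $\vartheta\in[0,1)$ satisfies $\chi\le\rho(\vartheta^2b_1)\rho(\vartheta^2b_2)$, then*
$$\int_0^\infty\eta\Big(\beta_1\|P_t\nabla f(w_t)\|^2+\chi\beta_2\|Q_t\nabla f(w_t)\|^2+\alpha\|m_t\|^2\Big)dt\le\frac{\Delta_f}{1-\vartheta}.\tag{3}$$
2. *If $\chi>\chi_\star$, there are $\lambda>0$ and a uniformly rotating rank-one projection $P_t$ on $\mathbb R^2$ with the following property. For $f(w)=\frac\lambda2\|w\|^2$ and $m_0=0$, the loss grows exponentially from every $w_0$ outside one line.*
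3. *If $\chi>\chi_\star$, there is a $C^\infty$ strongly convex loss on $\mathbb R^2$, with condition number as close to $1$ as desired, and a trajectory on which the loss grows exponentially. Along this trajectory the Hessian has two distinct constant eigenvalues, and $P_t$ is its top eigenprojection.*

The proof is in Appendices A.1 and A.2. With $\vartheta=1/2$, inequality (3) gives the bound $2\Delta_f/(\chi\beta_2)$ on the flat gradient. Theorem 2 of [1] obtains that bound for an idealized motion on the river, and here it holds for the actual trajectory.

Theorem 1 also ties together the two ingredients of LITE. Without Hessian damping $\chi_\star=1$, so every amplification can fail. With $\beta_1=0$, the condition $\chi<\chi_\star$ reads
$$\alpha\beta_2>\frac{(\chi-1)^2}{4\chi}.$$

The first-order system of [1] is derived from a Riemannian flow by dropping a term $R_t$ that involves derivatives of the preconditioner $F$. The next result shows how much variation of $F$ the truncated system tolerates.

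**Corollary 1.** *Multiply the right side of the first equation in (1) by $F_t^{-1}$, a measurable symmetric matrix that commutes with $P_t$ and has eigenvalues in $[1,\kappa]$.*

1. *If $\kappa<\rho(b_1)^2$ and $\kappa\chi<\chi_\star$, every trajectory settles.*
2. *For the base optimizer ($\chi=1$, $\beta_1=\beta_2$) this is sharp. If $\kappa>\rho(b_1)^2$, some smooth metric $F_t=F(w_t)$ admits an exponentially divergent trajectory on an isotropic quadratic.*

### 4.2 Landscapes with a Spectral Gap

The losses in Theorem 1 are nearly isotropic, so one may hope that a real separation of curvatures helps. Call a trajectory on a $C^2$ loss *$(\ell,\mu)$-separated* if, at all times, $P_t$ commutes with $H_t=\nabla^2f(w_t)$ and
$$P_tH_tP_t\succeq\ell P_t,\qquad \|Q_tH_tQ_t\|\le\mu .$$
For $\mu<\ell$, this makes $P_t$ an exact top eigenprojection. Its speed is unrestricted.

Define
$$r_1(s)=\frac{(1+s)(1+b_1+b_1s)}{s},\qquad r_2(s)=\frac{(s-1)(1+b_2-b_2s)}{s}.$$
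For $\ell>0$, with the convention $\inf\emptyset=\infty$, set
$$\chi_\star(\ell)=\inf\left\{\frac{r_1(s_1)}{r_2(s_2)}:\ s_1,s_2>0,\ \ r_2(s_2)>0,\ \ s_1(s_1+s_2)\ge\frac{\eta\ell}{\alpha^2}(1+b_1+b_1s_1)^2\right\}.\tag{4}$$

**Theorem 2.**

1. *If $\chi<\chi_\star(\ell)$, there is $\mu>0$, depending only on $\ell$ and the hyper-parameters, such that every $(\ell,\mu)$-separated trajectory settles.*
2. *If $\chi>\chi_\star(\ell)$, there is a $C^\infty$ loss on $\mathbb R^4$ with an $(\ell,0)$-separated trajectory on which the loss increases linearly to $+\infty$. Along it, $\|m_t\|$ and $\|\nabla f(w_t)\|$ are positive constants, and the Hessian has constant spectrum $\{L,\ell,0,0\}$ for some $L>\ell$.*

**Proposition 1.** *The function $\chi_\star(\ell)$ is nondecreasing, and:*

1. *it equals $\chi_\star$ for all sufficiently small $\ell$;*
2. *if $\beta_1=0$, it equals $\chi_\star$ for every $\ell$;*
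3. *it is infinite if and only if $\eta\ell\beta_1^2\ge1$.*

Thus a gap helps only through the damping $\beta_1$ in the *sharp* directions. In the third regime the guarantee can be made explicit.

**Theorem 3.** *Suppose $\eta\ell\beta_1^2\ge1$ and $2\chi\eta\mu\beta_1\sqrt{1+\alpha\beta_2}\le\alpha$. Then every $(\ell,\mu)$-separated trajectory with $m_0=0$ satisfies*
$$\int_0^\infty\eta\Big(\beta_1\|P_t\nabla f(w_t)\|^2+\chi\beta_2\|Q_t\nabla f(w_t)\|^2+\chi\alpha\|m_t\|^2\Big)dt\le4\Delta_f+\chi\eta\beta_1^2\|\nabla f(w_0)\|^2 .$$

These three results are proved in Appendix A.3. As an example, take $\beta_1=\beta_2=(\eta\ell)^{-1/2}$ and $\alpha=2(\eta\ell)^{1/2}$, a tuning of the type used in [1, 9]. Theorem 3 then allows every $\chi\le\ell/(\sqrt3\,\mu)$. Up to a constant, this is the full ratio of sharp to flat curvature.

### 4.3 The Discrete Algorithm

Call a learning rate $\eta$ *safe* if (2) gives $\sum_k\|\nabla f(w_k)\|^2<\infty$ for every $L$-smooth loss, every initial state and every sequence of projections. Let $\bar\eta$ be the supremum of the safe learning rates.

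**Theorem 4.** *Fix $b_1,b_2,\chi$ and put $\beta_i=b_i/\alpha$. As $\alpha\to0$,*
$$\bar\eta=\begin{cases}\Theta(\alpha/L),&\chi<\chi_\star,\\ \Theta(\alpha^2/L),&\chi>\chi_\star.\end{cases}$$
*In the second case there is a constant $C$ such that, for small $\alpha$ and every $\eta\ge C\alpha^2/L$, algorithm (2) diverges exponentially on some $C^\infty$, $L$-smooth, strongly convex loss on $\mathbb R^2$. In this example $m_{-1}=0$, and $P_k$ is the top eigenprojection of $\nabla^2f(w_k)$.*

The proof is in Appendix A.4. The projection in the divergent example turns by only $\Theta(\alpha)$ radians per step.

## 5 The Balanced LITE Approach

LITE applies the whole factor $\chi$ when it reads the momentum. Following the gain-scheduling idea of [19, 20], we apply $\sqrt\chi$ when writing and $\sqrt\chi$ when reading.

> **Algorithm 1 (Balanced LITE).** Start from $w_0$ and $m_{-1}=0$. For $k=0,1,\dots$:
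>
> 1. Estimate $P_k$, and set $S_k=P_k+\sqrt\chi\,Q_k$.
> 2. Set $m_k=(1-\alpha)m_{k-1}+S_k\nabla f(w_k)$.
> 3. Set $w_{k+1}=w_k-\eta\big[S_km_k+(\beta_1P_k+\chi\beta_2Q_k)\nabla f(w_k)\big]$.

When $P_k$ is constant, Algorithm 1 and (2) produce the same iterates $w_k$.

**Theorem 5.** *Suppose each step $\delta_k=w_{k+1}-w_k$ satisfies*
$$f(w_{k+1})\le f(w_k)+\langle\nabla f(w_k),\delta_k\rangle+\tfrac{L_1}2\|P_k\delta_k\|^2+\tfrac{L_2}2\|Q_k\delta_k\|^2,$$
*which holds with $L_1=L_2=L$ for an $L$-smooth loss. If $\eta L_1(\alpha^{-1}+\beta_1)\le1$ and $\chi\eta L_2(\alpha^{-1}+\beta_2)\le1$, then*
$$\sum_{k\ge0}\eta\Big(\beta_1\|P_k\nabla f(w_k)\|^2+\chi\beta_2\|Q_k\nabla f(w_k)\|^2+\alpha\|m_k\|^2\Big)\le2\Delta_f .$$

The proof is in Appendix A.4. In the scaling of Theorem 4, Algorithm 1 is therefore safe at learning rates of order $\alpha/L$ for every fixed $\chi$.

## 6 Conclusion

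When the sharp subspace can rotate, Hessian damping determines exactly how much flat-direction amplification LITE tolerates. A spectral gap raises this limit only if the sharp directions are damped too, and balancing the amplification removes it.

These are worst-case results for exact gradients and linear updates. They do not model Muon's orthogonalization or predict that a particular training run will diverge. The examples in Theorem 1(3), Corollary 1(2) and Theorem 2(2) are single trajectories with nonzero initial momentum. In Theorem 2 the spectrum is constrained only along the trajectory, and constraining it on all of $\mathbb R^p$ might allow larger $\chi$. We have not treated equality at the thresholds or tested Algorithm 1 in pre-training.

## References

[1] S. Zhu, R. Hu, M. Wang, M. Sun, X. Wang, K. Yuan, Z. Wen. Accelerating LLM pre-training through flat-direction dynamics enhancement. arXiv:2602.22681.

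[2] K. Wen, Z. Li, J. Wang, D. Hall, P. Liang, T. Ma. Understanding warmup-stable-decay learning rates: a river valley loss landscape view. ICLR, 2025.

[3] M. Lu, Z. Bian, K. Wen, B. Wu, S. Chen, T. Wang, Z. Li. Towards understanding momentum acceleration in river-valley loss landscape. arXiv:2609.30957.

[4] H. Chen, K. Wen, H. Wen, K. Shen, K. Lyu, J. Zhu. The limits of quadratic intuition: Hessian rotation in large-step LLM optimization. arXiv:2612.40275.

[5] M. Song, K. Ahn, C. Yun. Does SGD really happen in tiny subspaces? ICLR, 2025.

[6] M. Wang et al. Improving generalization and convergence by enhancing implicit regularization. NeurIPS, 2024.

[7] F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. J. Math. Pures Appl., 2002.

[8] C. Castera, J. Bolte, C. Févotte, E. Pauwels. An inertial Newton algorithm for deep learning. JMLR, 2021.

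[9] H. Attouch, Z. Chbani, J. Fadili, H. Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. Math. Program., 2022.

[10] S. Zavriev, F. Kostyuk. Heavy-ball method in nonconvex optimization problems. Comput. Math. Model., 1993.

[11] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[12] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[13] D. Pasechnyuk-Vilensky, M. Takáč. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.

[14] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[15] B. Hu, L. Lessard. Dissipativity theory for Nesterov's accelerated method. ICML, 2017.

[16] R. Shorten, K. Narendra. On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form. IEEE Trans. Automat. Control, 2003.

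[17] D. M. Smith. The motion of a rotor carried by a flexible shaft in flexible bearings. Proc. R. Soc. Lond. A, 1933.

[18] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.

[19] C. Damaren. Gain scheduled SPR controllers for nonlinear flexible systems. J. Dyn. Syst. Meas. Control, 1996.

[20] S. Moalemi, J. R. Forbes. Passivity-based gain-scheduled control with scheduling matrices. arXiv:2408.06476.

[21] A. Hauswirth, S. Bolognani, G. Hug, F. Dörfler. Timescale separation in autonomous optimization. arXiv:1905.06291.

## Appendix A Proof

**Notations.** Replace $t$, $f$ and $m$ by $\alpha t$, $\eta f/\alpha^2$ and $\eta m/\alpha$. Throughout the appendix, the curvature bounds $\ell,\mu,L,L_1,L_2$ denote their rescaled values, which are $\eta/\alpha^2$ times the original ones. Put
$$g=\nabla f(w),\qquad u_i=m+b_ig,\qquad A=P+\chi Q,\qquad B=b_1P+\chi b_2Q,$$
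and $v=Am+Bg=Pu_1+\chi Qu_2$. Then (1) and (2) become
$$\dot w=-v,\qquad \dot m=g-m,\tag{5}$$
$$w_{k+1}=w_k-\alpha v_k,\qquad m_k=(1-\alpha)m_{k-1}+\alpha g_k.\tag{6}$$
We often use the Cauchy–Schwarz bound
$$\|m+bg\|^2\le(1+b)\big(\|m\|^2+b\|g\|^2\big).\tag{7}$$

### A.1 A Common Energy

**Lemma 1.** *Let $a,c>0$, $b\ge0$ and $\vartheta\in[0,1)$ satisfy $\max\{a/c,c/a\}\le\rho(\vartheta^2b)$. Then for all vectors $g,m$,*
$$a\langle g,m+bg\rangle-c\langle m,g-m\rangle\ge(1-\vartheta)\big(ab\|g\|^2+c\|m\|^2\big).$$

*Proof.* The left side equals $ab\|g\|^2+(a-c)\langle g,m\rangle+c\|m\|^2$. Since $\rho(x)^{1/2}-\rho(x)^{-1/2}=2\sqrt x$, the hypothesis says that $|a-c|\le2\vartheta\sqrt{abc}$. Apply the AM–GM inequality to the middle term. ∎

**Proof of Theorem 1(1).** An admissible $\vartheta$ exists by continuity. Let $c=\min\{\chi,\rho(\vartheta^2b_1)\}\ge1$ and $V=f(w)+\frac c2\|m\|^2$. Lemma 1 applies with $(a,b)=(1,b_1)$ on the range of $P$, and with $(a,b)=(\chi,b_2)$ on the range of $Q$. Adding the two inequalities gives
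$$\langle g,v\rangle-c\langle m,g-m\rangle\ge(1-\vartheta)E,\qquad E:=b_1\|Pg\|^2+\chi b_2\|Qg\|^2+\|m\|^2.\tag{8}$$
The left side is $-\dot V$. No derivative of $P$ appears, because $V$ does not involve $P$. Hence $(1-\vartheta)\int_0^\infty E\,dt\le V_0-\inf f$. For $m_0=0$ this is (3) in the original units. By (7), $\|v\|^2\le\chi^2(1+b_2)E$, so the trajectory settles. ∎

**Proof of Corollary 1(1).** Choose $\vartheta<1$ so that $\rho_i=\rho(\vartheta^2b_i)$ satisfy $\kappa\le\rho_1^2$ and $\kappa\chi\le\rho_1\rho_2$. Take $c=\rho_1$. At each time, use a common eigenbasis of $F_t$ and $P_t$. Sharp coordinates have gain $a\in[1,\kappa]$, and flat coordinates have gain $a\in[\chi,\kappa\chi]$. Since $\rho_1\le\rho_2$, Lemma 1 applies to every coordinate. Thus $\dot V\le-(1-\vartheta)E$, and we conclude as before. ∎

### A.2 Divergence above the Threshold

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, $P_0=\operatorname{diag}(1,0)$ and $P_t=e^{\omega tJ}P_0e^{-\omega tJ}$. Write $A_0=\operatorname{diag}(1,\chi)$ and $B_0=\operatorname{diag}(b_1,\chi b_2)$. For a $2\times2$ matrix $H$, define
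$$\mathcal A(H)=\begin{pmatrix}-\omega J-HB_0&-HA_0\\ I&-I-\omega J\end{pmatrix}.$$

**Lemma 2.** *If $\chi>\chi_\star$, there are $\lambda,\omega>0$ for which $\mathcal A(\lambda I)$ has a simple real eigenvalue $\sigma>0$ and three eigenvalues with negative real part. The left and right eigenvectors for $\sigma$ both have a nonzero first block.*

*Proof.* Set
$$k_1=\lambda(1+b_1),\quad k_2=\lambda\chi(1+b_2),\quad d_1=1+\lambda b_1,\quad d_2=1+\lambda\chi b_2 .$$
We have $\inf_{\lambda>0}d_1d_2/\lambda=(\sqrt{b_1}+\sqrt{\chi b_2})^2$. Also, $\chi>\chi_\star$ is equivalent to
$$\sqrt{\chi(1+b_2)}-\sqrt{1+b_1}>\sqrt{b_1}+\sqrt{\chi b_2}.$$
So some $\lambda$ satisfies $(\sqrt{k_2}-\sqrt{k_1})^2>d_1d_2$. Fix it, and take $\omega^2=\sqrt{k_1k_2}$.

With $Z=xI+\omega J$, the characteristic polynomial is
$$
\begin{aligned}
\pi(x)&=\det\big((Z+\lambda B_0)(Z+I)+\lambda A_0\big)\\
&=\prod_{i=1}^2(x^2+d_ix+k_i-\omega^2)+\omega^2(2x+d_1)(2x+d_2).
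\end{aligned}
$$
Write $\pi=x^4+a_3x^3+a_2x^2+a_1x+a_0$. Then
$$a_3=d_1+d_2,\qquad a_2=k_1+k_2+d_1d_2+2\omega^2,\qquad a_1=d_1k_2+d_2k_1+\omega^2(d_1+d_2),$$
$$a_0=\omega^2\big[d_1d_2-(\sqrt{k_2}-\sqrt{k_1})^2\big]<0 .$$
Hence $\pi$ has exactly one positive root $\sigma$, and it is simple.

The quotient $\pi(x)/(x-\sigma)=x^3+q_2x^2+q_1x+q_0$ has positive coefficients $q_2=a_3+\sigma$, $q_1=a_2+\sigma q_2$ and $q_0=a_1+\sigma q_1$. Moreover $q_2q_1-q_0=a_3q_1-a_1>a_3a_2-a_1>0$. By the Routh–Hurwitz criterion, its roots have negative real part.

A right eigenvector $(g_*,m_*)$ satisfies $g_*=((1+\sigma)I+\omega J)m_*$, so $g_*\neq0$. If a left eigenvector $(l_1,l_2)$ had $l_1=0$, the first block column would give $l_2=0$. ∎

**Proof of Theorem 1(2).** On $f=\frac\lambda2\|w\|^2$ we have $\dot g=-\lambda v$. The rotated state $(e^{-\omega tJ}g,e^{-\omega tJ}m)$ therefore solves the linear system with matrix $\mathcal A(\lambda I)$. If $m_0=0$ and $\langle l_1,w_0\rangle\ne0$, Lemma 2 shows that $e^{-\sigma t}\|w_t\|$ has a positive limit. ∎

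**Proof of Theorem 1(3).** We first construct a spiral and then a loss that fits it.

*The spiral.* Let $H=\operatorname{diag}(\lambda+\epsilon,\lambda)$. For small $\epsilon\ge0$, the matrix $\mathcal A(H)$ has a real eigenvalue $\sigma>0$ and an eigenvector $(g_*,m_*)$ with $g_*\ne0$, both continuous in $\epsilon$. Put $Z=\sigma I+\omega J$ and $w_*=-Z^{-1}(A_0m_*+B_0g_*)$. The eigenvector equations read
$$HZw_*=Zg_*,\qquad Zm_*=g_*-m_*.\tag{9}$$
In particular $w_*\ne0$, and we scale so that $\|w_*\|=1$. The curves
$$(w_t,g_t,m_t)=(e^{tZ}w_*,\,e^{tZ}g_*,\,e^{tZ}m_*)$$
satisfy (5) with the rotating projection $P_t$. It remains to find a loss with gradient $g_t$ and Hessian $e^{\omega tJ}He^{-\omega tJ}$ at $w_t$.

*The loss.* For a symmetric matrix $M$ and $w\ne0$, define
$$f_M(w)=\tfrac12\big\langle M\,U(w)w,\,U(w)w\big\rangle,\qquad U(w)=\exp\Big(-\frac\omega\sigma\log\|w\|\;J\Big).$$
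Then $f_M(e^{tZ}w)=e^{2\sigma t}f_M(w)$. Differentiating in $w$ gives
$$\nabla f_M(e^{tZ}w)=e^{tZ}\nabla f_M(w),\qquad \nabla^2f_M(e^{tZ}w)=e^{\omega tJ}\nabla^2f_M(w)e^{-\omega tJ}.\tag{10}$$
Differentiating the identities for $f_M$ and $\nabla f_M$ in $t$ gives
$$\langle\nabla f_M(w),Zw\rangle=2\sigma f_M(w),\qquad \nabla^2f_M(w)Zw=Z\nabla f_M(w).\tag{11}$$

The linear map $M\mapsto\nabla^2f_M(w_*)$ is injective. Indeed, if this Hessian vanishes, (11) shows that the gradient and the value at $w_*$ vanish too. On the unit circle $f_M$ is a combination of $1$, $\cos2\theta$ and $\sin2\theta$. Having a triple zero, it vanishes identically, so $M=0$.

The map is therefore invertible, and it depends continuously on $\epsilon$. Let $M_\epsilon$ be the preimage of $H$. Since $f_{\lambda I}=\frac\lambda2\|w\|^2$, we have $M_\epsilon\to\lambda I$ as $\epsilon\to0$. By (9) and (11), $\nabla f_{M_\epsilon}(w_*)=g_*$. By (10), the gradient and the Hessian are then correct along the whole spiral.

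Finally, fix a smooth function $\psi$ that vanishes near $0$ and equals $1$ for $\|w\|\ge\frac12$. Set
$$f=\tfrac\lambda2\|w\|^2+\psi\,f_{M_\epsilon-\lambda I}.$$
This agrees with $f_{M_\epsilon}$ near the spiral for $t\ge0$. As $\epsilon\to0$, the second term tends to zero in $C^2$ on the closed unit disc. By (10), its Hessian tends to zero uniformly on $\mathbb R^2$. So $f$ is strongly convex with condition number tending to $1$, while $\|w_t\|=e^{\sigma t}$. ∎

**Proof of Corollary 1(2).** Use the spiral above with $\epsilon=0$, with $b_2=b_1$, and with $\kappa$ in place of $\chi$. For $w=re^{\theta J}w_*$, set
$$F(w)^{-1}=I+(\kappa-1)\psi(w)\,e^{\theta J}Q_0e^{-\theta J},$$
choosing $0\le\psi\le1$. Along the spiral $F^{-1}=P_t+\kappa Q_t$, so the spiral solves the preconditioned base flow. ∎

### A.3 Analysis under a Spectral Gap

For $\xi=(g,m)\in\mathbb R^2$, define the quadratic forms
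$$D_i=g(m+b_ig),\qquad N=m(g-m),\qquad T_2=(g-m)^2,\qquad T_1=T_2-\ell(m+b_1g)^2 .$$
Note that $D_i-N=m^2+b_ig^2$. We extend each form to pairs of vectors by summing over an orthonormal basis, and write $\xi_P=(Pg,Pm)$ and $\xi_Q=(Qg,Qm)$.

**Lemma 3.** *For $c\in\mathbb R$ and $q\ge0$, let*
$$K(g,m)=\tfrac c2\|m\|^2+q\Big(\tfrac{b_1}2\|g\|^2+\langle g,m\rangle-\tfrac12\|m\|^2\Big),\qquad V=f(w)+K(g,m).$$
*Along an $(\ell,\mu)$-separated trajectory,*
$$\dot V\le-(D_1-cN-qT_1)(\xi_P)-(\chi D_2-cN-qT_2)(\xi_Q)+q\chi\mu\|Qu_1\|\|Qu_2\|.$$

*Proof.* We have $\frac d{dt}f=-D_1(\xi_P)-\chi D_2(\xi_Q)$ and $\frac d{dt}\frac12\|m\|^2=N(\xi_P)+N(\xi_Q)$. The expression multiplying $q$ has derivative $\|g-m\|^2+\langle u_1,\dot g\rangle$. Since $\dot g=-H_t(Pu_1+\chi Qu_2)$, separation gives
$$\langle u_1,\dot g\rangle\le-\ell\|Pu_1\|^2+\chi\mu\|Qu_1\|\|Qu_2\|.\qquad\blacksquare$$

Formula (4) comes from the following parametrization. Up to sign, the solutions of $N(\xi_1)=1$ and $N(\xi_2)=-1$ in $\mathbb R^2$ are
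$$\xi_1=s_1^{-1/2}(1+s_1,1),\qquad \xi_2=s_2^{-1/2}(1-s_2,1),\qquad s_1,s_2>0.\tag{12}$$
For these vectors,
$$
\begin{gathered}
D_1(\xi_1)=r_1(s_1),\qquad D_2(\xi_2)=-r_2(s_2),\\
T_1(\xi_1)+T_2(\xi_2)=s_1+s_2-\frac{\ell(1+b_1+b_1s_1)^2}{s_1}.
\end{gathered}\tag{13}
$$

**Proof of Proposition 1.** The feasible set in (4) shrinks as $\ell$ grows, which gives monotonicity. Expanding,
$$r_1(s)=1+2b_1+b_1s+\frac{1+b_1}s,\qquad r_2(s)=1+2b_2-b_2s-\frac{1+b_2}s .$$
Thus $\inf r_1=\rho(b_1)$ and $\sup r_2=1/\rho(b_2)$, so $\chi_\star(\ell)\ge\chi_\star$.

If $b_1>0$, both extrema are attained, at $s_i=\sqrt{1+1/b_i}$. This pair is feasible for small $\ell$. If $b_1=0$, the last constraint in (4) holds for all large $s_1$, and $r_1(s_1)\to1=\rho(0)$ as $s_1\to\infty$. This proves parts 1 and 2.

In rescaled units, the condition in part 3 is $\ell b_1^2\ge1$. If it fails, the last constraint again holds for large $s_1$, so the infimum is finite. If it holds, that constraint gives $s_1^2+s_1s_2\ge(s_1+1+1/b_1)^2$. Then $s_2>1+1/b_1\ge1+1/b_2$, which contradicts $r_2(s_2)>0$. ∎

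**Proof of Theorem 2(1).** The case $b_1=0$ follows from Proposition 1 and Theorem 1. Assume $b_1>0$, so that each $D_i-N$ is positive definite.

*Step 1: two disjoint convex sets.* Let $\mathcal C\subset\mathbb R^3$ be the convex hull of the points $(D_1,N,T_1)(\xi)$ and $(\chi D_2,N,T_2)(\xi)$ over unit vectors $\xi\in\mathbb R^2$. It is compact. We claim that it does not meet the cone $\mathcal K=(-\infty,0]\times\{0\}\times[0,\infty)$.

Regard each form as a linear functional on symmetric $2\times2$ matrices, by $N(\xi\xi^\top)=N(\xi)$ and likewise for the others. A point of $\mathcal C\cap\mathcal K$ gives matrices $G_1,G_2\succeq0$, not both zero, with
$$D_1(G_1)+\chi D_2(G_2)\le0,\qquad N(G_1)+N(G_2)=0,\qquad T_1(G_1)+T_2(G_2)\ge0.\tag{14}$$
The first sum is strictly larger than $N(G_1)+\chi N(G_2)=(1-\chi)N(G_1)$. Hence $N(G_1)>0$, and we scale so that $N(G_1)=1=-N(G_2)$.

Next we reduce ranks, as in [18]. If $G_i$ has rank two, pick a nonzero symmetric $G'$ with $N(G')=T_i(G')=0$ and $D_i(G')\le0$. Since $(D_i-N)(G')\le0$, the matrix $G'$ is not positive semidefinite. Move along $G_i+tG'$, $t\ge0$, until the matrix first becomes singular. This preserves (14), and the result is nonzero because $N(G_i)\ne0$.

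We may thus take $G_i=\xi_i\xi_i^\top$ with $\xi_i$ as in (12). By (13) and (14), $0<r_1(s_1)\le\chi r_2(s_2)$ and the pair $(s_1,s_2)$ is feasible in (4). So $\chi\ge\chi_\star(\ell)$, a contradiction.

*Step 2: an energy.* Separate $\mathcal C$ strictly from the closed cone $\mathcal K$. This gives a functional $(x,y,z)\mapsto\tau x-cy-qz$, with $\tau,q\ge0$, that is positive on $\mathcal C$. By compactness we may increase $\tau$ slightly and then normalize to $\tau=1$. Hence, for some $\delta>0$,
$$D_1-cN-qT_1\ge2\delta\|\xi\|^2,\qquad \chi D_2-cN-qT_2\ge2\delta\|\xi\|^2 .$$
For small enough $\mu$, Lemma 3 gives $\dot V\le-\delta(\|g\|^2+\|m\|^2)$ on every $(\ell,\mu)$-separated trajectory.

*Step 3: the energy is bounded below.* Apply Step 2 to the scalar loss $\frac\lambda2w^2$, with $\lambda\ge\ell$ and $P=1$. This linear system has characteristic polynomial $x^2+(1+\lambda b_1)x+\lambda(1+b_1)$, so every solution tends to $0$. Since $V$ is nonincreasing and tends to $0$, it is nonnegative at every initial state. That is, $g^2/(2\lambda)+K(g,m)\ge0$ for all scalars $g,m$.

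Letting $\lambda\to\infty$ gives $K\ge0$ for scalars, and hence for vectors. So $V\ge\inf f$ on any loss, and $\int_0^\infty(\|g\|^2+\|m\|^2)\,dt<\infty$. The trajectory therefore settles. ∎

**Proof of Theorem 2(2).** Choose a feasible pair in (4) with $r_1(s_1)<\chi r_2(s_2)$, and take $\xi_1,\xi_2$ from (12). After a slight increase of $s_2$, we may assume $T:=T_1(\xi_1)+T_2(\xi_2)>0$.

*Step 1: a state with stationary inner products.* For small $\delta>0$, put
$$H_0=\operatorname{diag}(\ell,0,\delta^{-2}),\qquad P_0=\operatorname{diag}(1,0,1).$$
Let $X=[g_*,m_*]\in\mathbb R^{3\times2}$ have rows $\xi_1$, $\sqrt\tau\,\xi_2$ and $\delta\xi_3$, where $\xi_3=(g_3,u_3-b_1g_3)$. We choose the scalars $\tau,u_3,g_3$ to solve
$$
\begin{aligned}
1-\tau+\delta^2N(\xi_3)&=0,\\
T_1(\xi_1)+\tau T_2(\xi_2)+\delta^2T_2(\xi_3)-u_3^2&=0,\\
\ell D_1(\xi_1)+g_3u_3&=0 .
\end{aligned}
$$
At $\delta=0$ there is a solution with $\tau=1$ and $u_3=\sqrt T$. The Jacobian there is triangular with diagonal $(-1,-2u_3,u_3)$. By the implicit function theorem, the solution persists for small $\delta$.

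Let $v_*=P_0(m_*+b_1g_*)+\chi Q_0(m_*+b_2g_*)$. The three equations say that
$$\langle m_*,g_*-m_*\rangle=0,\qquad \|g_*-m_*\|^2=\langle m_*+b_1g_*,H_0v_*\rangle,\qquad \langle g_*,H_0v_*\rangle=0 .$$
Equivalently, $X^\top Y$ is skew-symmetric for $Y=[-H_0v_*,\ g_*-m_*]$. For small $\delta$ we also have $\delta^{-2}>\ell$ and
$$\gamma:=-\langle g_*,v_*\rangle=\tau\chi r_2(s_2)-r_1(s_1)-\delta^2g_3u_3>0 .$$

*Step 2: a rigid rotation.* The matrix $X$ has rank two, because $1+s_1\ne1-s_2$. With $X^+=(X^\top X)^{-1}X^\top$, the matrix
$$\Omega=YX^+-(YX^+)^\top-(X^+)^\top(X^\top Y)X^+$$
is skew-symmetric and satisfies $\Omega X=Y$. For $t\in\mathbb R$, set
$$g_t=e^{t\Omega}g_*,\qquad m_t=e^{t\Omega}m_*,\qquad x_t=-\int_0^te^{s\Omega}v_*\,ds,$$
and let $H_t=e^{t\Omega}H_0e^{-t\Omega}$ and $P_t=e^{t\Omega}P_0e^{-t\Omega}$. These curves satisfy (5), with $x_t$ in place of $w_t$, and
$$\dot g_t=H_t\dot x_t,\qquad \langle g_t,\dot x_t\rangle=\gamma.\tag{15}$$

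*Step 3: the loss.* Writing $y=x-x_t$, define
$$\Phi(x,t)=\gamma t+\langle g_t,y\rangle+\tfrac12\langle H_ty,y\rangle+\|y\|^4 .$$
By (15), $\partial_t\Phi=O(\|y\|^2)$. So $\partial_t\Phi$ and all its first derivatives vanish where $y=0$.

We add a fourth, flat coordinate $z$ to play the role of time. Take $\epsilon>0$ so small that $\nu=\chi(1+b_2)\epsilon$ satisfies $\epsilon\nu<\gamma$, and let
$$f(x,z)=\Phi(x,z/\nu)-\epsilon z .$$
At $w_t=(x_t,\nu t)$, the gradient is $(g_t,-\epsilon)$ and the Hessian is $H_t\oplus0$. Therefore $w_t$, with momentum $(m_t,-\epsilon)$ and projection $P_t\oplus0$, is an $(\ell,0)$-separated trajectory. Along it $f(w_t)=(\gamma-\epsilon\nu)t$.

Finally, $f(x,z)\ge(\gamma/\nu-\epsilon)z-C$ for a constant $C$. Multiply $f$ by a smooth cutoff in $z$, with values in $[0,1]$, that equals $0$ for $z\le-2$ and $1$ for $z\ge-1$. The result is bounded below and is unchanged near the trajectory for $t\ge0$. ∎

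**Proof of Theorem 3.** In rescaled units the hypotheses are $\ell b_1^2\ge1$ and $2\chi\mu b_1\sqrt{1+b_2}\le1$. Let $h=1+1/b_1$, and use Lemma 3 with $c=\chi$ and $q=\chi/(2h)$. Then
$$K=\frac\chi4\Big(\|m\|^2+\frac{\|u_1\|^2}{1+b_1}\Big)\ge0 .$$

For the sharp part, $T_1\le(g-m)^2-(g+m/b_1)^2=-2hN-h^2m^2$. Hence
$$D_1-\chi N-qT_1\ge b_1g^2+gm+\tfrac{\chi h}2m^2\ge\tfrac{b_1}2g^2+\tfrac\chi2m^2 .$$

For the flat part, $T_2\le(1+1/b_2)(m^2+b_2g^2)\le h(m^2+b_2g^2)$. Hence
$$\chi D_2-\chi N-qT_2\ge\tfrac\chi2(m^2+b_2g^2).$$

By (7), the last term in Lemma 3 is at most
$$q\chi\mu\sqrt{(1+b_1)(1+b_2)}\,\big(\|Qm\|^2+b_2\|Qg\|^2\big)\le\tfrac\chi4\big(\|Qm\|^2+b_2\|Qg\|^2\big).$$
Combining the three bounds,
$$-4\dot V\ge b_1\|Pg\|^2+\chi b_2\|Qg\|^2+\chi\|m\|^2 .$$
Integrate, use $4K(g_0,0)\le\chi b_1^2\|g_0\|^2$, and return to the original units. ∎

### A.4 Discrete-Time Analysis

If $m_k=(1-\alpha)m_{k-1}+\alpha y_k$, then $(1-\alpha)(m_k-m_{k-1})=\alpha(y_k-m_k)$. Convexity of the squared norm gives
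$$\tfrac{1-\alpha}2\big(\|m_k\|^2-\|m_{k-1}\|^2\big)\le\alpha\langle m_k,y_k-m_k\rangle.\tag{16}$$

**Proof of Theorem 4.** In rescaled units, we must show that the largest safe value of $L$ is $\Theta(1/\alpha)$ below the threshold and $\Theta(1)$ above it.

*Lower bound for $\chi<\chi_\star$.* Take $c$, $\vartheta$ and $E$ from (8), and let $V_k=f(w_k)+\frac{c(1-\alpha)}2\|m_{k-1}\|^2$. Smoothness, (16) and (8) give
$$V_{k+1}-V_k\le-\alpha\Big(1-\vartheta-\tfrac12\alpha L\chi^2(1+b_2)\Big)E_k .$$
If $\alpha L\chi^2(1+b_2)\le1-\vartheta$, then $\sum_k\|m_k\|^2<\infty$. By (6), the gradients are square-summable too.

*Upper bound for $\chi<\chi_\star$.* Here $b_2>0$, since $\chi_\star>1$. On the scalar loss $\frac L2w^2$ with $P_k=0$, the characteristic polynomial of (6) is
$$(x-1)(x-1+\alpha)+\alpha\chi L\big(\alpha x+b_2(x-1+\alpha)\big).$$
If $\alpha\chi Lb_2\ge2$, it is negative at $x=-1$. It then has a root below $-1$, and the learning rate is not safe.

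*Lower bound for every $\chi$.* Let $\Gamma=\chi(1+b_2)$ and $e_k=m_k-g_k$. Then
$$e_k=(1-\alpha)(e_{k-1}+g_{k-1}-g_k),\qquad \|g_k-g_{k-1}\|\le\alpha L\|v_{k-1}\| .$$
Writing $|\cdot|_n$ for the $\ell^2$ norm over $0\le k\le n$, we obtain $|e|_n\le\|e_0\|/\alpha+L|v|_n$.

Next, $v_k=(A_k+B_k)g_k+A_ke_k$, where $I\preceq A_k+B_k\preceq\Gamma I$ and $\|(A_k+B_k)^{-1}A_k\|\le1$. So $\langle g_k,v_k\rangle\ge\|v_k\|^2/\Gamma-\|e_k\|\|v_k\|$. Summing the smoothness inequality yields
$$\Delta_f\ge\alpha\Big(\frac1\Gamma-L-\frac{\alpha L}2\Big)|v|_n^2-\|e_0\|\,|v|_n .$$
If $L\le1/(2\Gamma)$, then $|v|_n$ is bounded in $n$. So are $|e|_n$ and $|g|_n$.

*Upper bound for $\chi>\chi_\star$.* Take $\lambda$ and $\omega$ from Lemma 2. Run (6) on $\frac\lambda2\|w\|^2$ with $P_k=e^{k\alpha\omega J}P_0e^{-k\alpha\omega J}$ and $m_{-1}=0$. After rotation by $e^{-k\alpha\omega J}$, the state $(g_k,m_{k-1})$ evolves by a fixed matrix
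$$I+\alpha\mathcal A(\lambda I)+O(\alpha^2).$$
For small $\alpha$, this matrix has one simple real eigenvalue above $1$ and three eigenvalues inside the unit disc. Its unstable left and right eigenvectors are close to those in Lemma 2. Thus $\|w_k\|$ grows exponentially for every $w_0$ outside a line. The same remains true after a small change of $\lambda$.

To turn the $P_k$ into Hessian projections, we first make the iterates distinct. We have $w_k=\Pi_k(\lambda)w_0$, where $\Pi_k$ is a matrix polynomial. Its degree is exactly $k$, since the coefficient of $\lambda^k$ is a product of the invertible matrices $-\alpha(\alpha A_j+B_j)$. So the matrices $\Pi_k(\lambda)$ are pairwise distinct for all but countably many $\lambda$. For such a $\lambda$ and almost every $w_0$, the points $w_k$ are distinct and tend to infinity.

Choose disjoint balls centered at the $w_k$, with radii $\varrho_k\le1$. Let $\psi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Define
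$$f(w)=\frac\lambda2\|w\|^2+\frac\epsilon2\sum_k\psi\Big(\frac{w-w_k}{\varrho_k}\Big)\|P_k(w-w_k)\|^2 .$$
The sum is locally finite, and the Hessians of its terms are bounded independently of $\varrho_k$. For small $\epsilon>0$, the loss $f$ is therefore $C^\infty$, strongly convex and $2\lambda$-smooth. Moreover $\nabla f(w_k)=\lambda w_k$ and $\nabla^2f(w_k)=\lambda I+\epsilon P_k$. So LITE with exact Hessian projections produces the same divergent iterates on $f$, and no $L\ge2\lambda$ is safe. ∎

**Proof of Theorem 5.** Let $y_k=S_kg_k$ and $\hat u_k=m_k+(b_1P_k+b_2Q_k)y_k$. In rescaled units, Algorithm 1 is
$$m_k=(1-\alpha)m_{k-1}+\alpha y_k,\qquad w_{k+1}=w_k-\alpha S_k\hat u_k .$$
The step-size conditions become $\alpha L_1(1+b_1)\le1$ and $\alpha\chi L_2(1+b_2)\le1$. Put
$$V_k=f(w_k)+\tfrac{1-\alpha}2\|m_{k-1}\|^2,\qquad E_k=\|m_k\|^2+b_1\|P_ky_k\|^2+b_2\|Q_ky_k\|^2 .$$
Since $\langle g_k,S_k\hat u_k\rangle=\langle y_k,\hat u_k\rangle$, the term $\langle y_k,m_k\rangle$ in the smoothness inequality cancels against the one in (16). Together with (7), this gives
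$$V_{k+1}-V_k\le-\alpha E_k+\frac{\alpha^2}2\Big(L_1\|P_k\hat u_k\|^2+\chi L_2\|Q_k\hat u_k\|^2\Big)\le-\frac\alpha2E_k .$$
Sum over $k$, use $P_ky_k=P_kg_k$ and $Q_ky_k=\sqrt\chi\,Q_kg_k$, and return to the original units. ∎
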